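# Recovering triangulated coefficient surfaces from very short high-dimensional functional time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The additive model of Wang, Guan and Shang links $S$ functional time series through spline surfaces on a triangulation. We ask how short the series can be. For every $S$, one noiseless transition almost surely determines the breaks of all the surfaces across the slanted edges of the mesh. If all interior edges are slanted and each surface vanishes on some unknown triangle, it determines the surfaces themselves. With $n$ transitions, noise level $\sigma$ and $k$ active regions, the minimax risk for the breaks has exact order $\sigma^2\max\{N/n,(N/n)^{2\kappa}\}$, where $N=k\log(\mathrm eS/k)$ and $\kappa$ is an explicit exponent that depends on the mesh. This holds for all $n\ge1$ and is attained in polynomial time. For tensor-product surfaces the risk grows exponentially in $N/n$. The polynomial rate extends to whole locally sparse surfaces when $n\ge k$, and to autoregressions that need not be stationary.

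**Keywords:** high-dimensional functional time series; identifiability; local sparsity; minimax rate; triangulation

## 1. Introduction

High-dimensional functional time series (HDFTS) are often wide and short. Japanese age-specific mortality is a typical case, with 47 prefectures and 50 annual curves for each. Wang, Guan and Shang (2025), hereafter WGS, regress the curve of one region on the previous curves of all $S$ regions. Each coefficient surface is a spline over a triangulation, so that a penalty can remove a whole surface (global sparsity) or single triangles (local sparsity). In this study we ask how many transitions $n$ such a model needs. The answer depends on a feature that played no part in its design, namely the directions of the edges of the mesh.

Existing theory suggests that $n$ must be large. The bounds of Guo and Qiao (2023) for sparse functional autoregressions require $n\gtrsim\log S$. With $k$ active functional predictors and a scalar response, Wu, Luo and Zhang (2026) obtain minimax rates under $k\log S=o(n)$. Mas and Roche (2026) and Yan and Yao (2026) give minimax rates for a single series or predictor as $n\to\infty$. These works treat nonparametric classes, but the obstacle is already present in parametric ones. Verzelen (2012) showed that the minimax risk of sparse Gaussian regression grows exponentially in $k\log(S/k)/n$ once this ratio is large.

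The closest work on identifiability is Scheipl and Greven (2016). For tensor-product splines the design matrix is a Kronecker product, and full rank requires at least as many curves as there are predictor basis functions. This factorization fails on a triangulation.

Meanwhile, it is known in signal processing that a multivariate response can compensate for a small sample. Davies and Eldar (2012) describe the role of rank. Jin and Rao (2013) give a log-determinant threshold for support recovery with a fixed finite coefficient matrix as $n\to\infty$. Romberg and Neelamani (2010), Chiu and Demanet (2012) and Heckel and Bölcskei (2013) recover structured operators from one input, and Kasiviswanathan and Rudelson (2018) derive restricted eigenvalues from stable rank. We use the same mechanism. Our operators, however, are compact and have bounded stable rank, so the gain must be extracted from their small singular values.

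We make four contributions. First, we determine what one transition identifies, and compute the nullity of the design exactly on grid meshes and on fully slanted meshes. Second, we find the minimax rate for the breaks, with no logarithmic gap and no relation assumed between $n$ and $(k,S,\sigma)$. Third, we show that one unknown null triangle per surface can reduce the integrated squared error from exponential to polynomial order. Fourth, we treat least squares in the autoregression itself, without stationarity or mixing. To our knowledge, these are the first sharp rates for a function-on-function model with $k\log(S/k)\gg n$.

Section 2 sets out the model and the estimator, and Section 3 states the results. Section 4 gives two examples, Section 5 returns to the mortality panel, and Section 6 concludes. Proofs are in the Appendix.

## 2. Model specification and estimation

Let $\mathcal I=[0,1]$, and let $X_t=(X_{t1},\dots,X_{tS})$ be the curves at time $t$. The response of the target region is

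$$Y_t(v)=\sum_{g=1}^S\int_{\mathcal I}\beta_g(u,v)X_{t-1,g}(u)\,du+\sigma\epsilon_t(v),\qquad t=1,\dots,n.\tag{1}$$

Taking $Y_t=X_{t1}$ gives one row of the autoregression of WGS. The sequences $X_t$ and $\epsilon_t$ are adapted to a filtration $(\mathcal F_t)_{t\ge-1}$, and $\epsilon_t$ is independent of $\mathcal F_{t-1}$. We allow two types of error, indexed by $a$.

- For $a=0$, $\epsilon_t$ is Gaussian white noise and $\mathcal H=L^2(\mathcal I)$. With $\sigma^2\propto1/M$, this is the usual idealization of independent errors at $M$ grid points.
- For $a=1$, $\epsilon_t$ is Brownian motion started at an independent $N(0,1)$ value, and $\mathcal H=H^1(\mathcal I)$ has squared norm $f(0)^2+\int f'^2$.

In both cases $\epsilon_t$ acts as standard white noise on $\mathcal H$, and $Y_t$ is used only through inner products in $\mathcal H$.

Write the sum in (1) as $K_\beta X_{t-1}$. The design operator and the least squares criterion are

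$$\Psi h=(K_hX_{t-1})_{t=1}^n\in\mathcal H^n,\qquad \mathcal L(h)=\|\Psi h\|^2-2\langle\Psi h,Y\rangle .$$

Norms of surfaces and predictors are $L^2$ norms, summed in squares over regions.

### 2.1. Breaks across slanted edges

Fix a triangulation $\Delta=\{A_1,\dots,A_L\}$ of $\mathcal I^2$ and integers $0\le r<d$. Let $\mathbb V$ be the space of $C^r$ functions that are polynomials of total degree at most $d$ on each triangle (Lai and Schumaker, 2007). Let $\Pi_d\subset\mathbb V$ be the global polynomials. As in the theorems of WGS, we assume $\beta\in\mathbb V^S$. Splines are Lipschitz, so $\|K_hx\|_{\mathcal H}\le C\|h\|\|x\|$.

An interior edge $e$ is *slanted* if it is parallel to neither axis. It then lies on a line $v=\theta_e(u)$ of nonzero slope. For $b\in\mathbb V$, the *break* across $e$ is the polynomial above $e$ minus the polynomial below it. It has a unique expansion

$$\sum_{m=1}^d q_{e,m}(u;b)\,\frac{(v-\theta_e(u))^m}{m!},$$

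where the $q_{e,m}$ are polynomials in $u$. Put

$$|b|_m^2=\sum_{e\text{ slanted}}\int_0^1q_{e,m}(u;b)^2\,du,\qquad \mathbb V_m=\{b\in\mathbb V:|b|_j=0\text{ for }1\le j<m\}.$$

Thus $\mathbb V_m$ consists of the splines that are $C^{m-1}$ across all slanted edges, and $\mathbb V_{d+1}$ of those with no slanted break. We assume $\mathbb V\ne\mathbb V_{d+1}$, and let $m_\Delta$ be the largest $m$ with $\mathbb V_m\ne\mathbb V_{d+1}$. The mesh is *fully slanted* if every interior edge is slanted. In that case $\mathbb V_{d+1}=\Pi_d$.

### 2.2. Losses and sparsity classes

A *loss* is a nonzero seminorm $\ell$ on $\mathbb V$, extended to $\mathbb V^S$ by $\ell(h)^2=\sum_g\ell(h_g)^2$. Its *order* is the largest $m\le d+1$ such that $\ell$ does not vanish identically on $\mathbb V_m$. The $L^2$ norm, whose square is the integrated squared error (ISE), has order $d+1$. The $L^2$ distance $\ell_0(b)$ from $b$ to $\mathbb V_{d+1}$ measures all the breaks and has order $m_\Delta$.

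Let $\Theta_k$ be the set of $\beta\in\mathbb V^S$ with at most $k$ nonzero surfaces. Let $\Theta_k^{\rm loc}$ be the subset in which every surface vanishes on at least one triangle. This triangle is unknown and may depend on $g$. The minimax risk $\mathfrak R(\Theta,\ell)$ is the infimum of those $x$ for which some estimator satisfies

$$\Pr\nolimits_\beta\{\ell(\widehat\beta-\beta)^2\le x\}\ge4/5\qquad\text{for all }\beta\in\Theta .$$

An integer $\alpha\ge1$ will describe the regularity of the predictors. For $1\le m\le d$ and integers $J\ge1$, define

$$N=k\log(\mathrm eS/k),\qquad \kappa_m=m+1+\alpha-a,\qquad \psi_m(z)=\max\{z,z^{2\kappa_m}\},$$

$$w_J(h)^2=\sum_{g=1}^S\sum_{m=1}^dJ^{-2\kappa_m}|h_g|_m^2 .$$

A loss of order $m\le d$ vanishes on $\mathbb V_{m+1}$. Since $\mathbb V$ is finite-dimensional, $\ell(b)\le C\sum_{j\le m}|b|_j$, and therefore

$$\ell(h)\le CJ^{\kappa_m}w_J(h).\tag{2}$$

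### 2.3. Estimation algorithm

Cut $\mathcal I$ at the points $j/J$ and at the ordinates of the vertices. Let $\mathcal P_J$ consist of those $f\in\mathcal H$ for which $f^{(a)}$ is a polynomial of degree at most $d+\alpha$ on each cell. Let $Q_J$ be the projection onto the orthogonal complement of $\mathcal P_J$. The estimator uses only the rough part $Q_JY_t$ of each response.

Let $\mathbb W$ be a complement of $\mathbb V_{d+1}$ in $\mathbb V$, and give $\mathbb W^S$ the Euclidean norm $w_J$. The constants $C_1$, $C_2$ and $\gamma\in(0,1)$ are fixed in the proof of Theorem 2, and $k'=\lceil(1+4/\gamma^2)k\rceil$.

- **Step 1.** Choose $J\ge C_1N/n$. Set $\Phi=(C_2nJ)^{-1/2}Q_J\Psi$ on $\mathbb W^S$ and $y=(C_2nJ)^{-1/2}Q_JY$, with $Q_J$ applied at each time point.
- **Step 2.** Start from $\beta^{(0)}=0$. Obtain $\beta^{(i+1)}$ from $\beta^{(i)}+\Phi^*(y-\Phi\beta^{(i)})$ by keeping the $\min(k',S)$ surfaces of largest norm and setting the others to zero.
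- **Step 3.** Return $\widehat\beta=\beta^{(i)}$ for the first $i$ with $(1-\gamma/2)^i\,w_J(\Phi^*y)\le\sigma(nJ)^{-1/2}$.

Step 2 is iterative hard thresholding (Blumensath and Davies, 2009) with the enlarged support size of Jain, Tewari and Kar (2014). Given $\Phi^*\Phi$ and $\Phi^*y$, an iteration costs $O(S^2)$ operations. The number of iterations is logarithmic in the signal-to-noise ratio.

## 3. Theoretical results

Let $\|f\|_{-\alpha}=\sup\{\int f\phi:\|\phi\|_{H^\alpha}\le1\}$, and fix $c_0\in(0,1]$. Each result uses one of the following assumptions.

**Assumption 1.** For $0\le t<n$, $X_t$ is Gaussian in $(L^2)^S$ given $\mathcal F_{t-1}$, and for all $f_1,\dots,f_S\in L^2$,

$$\operatorname{Var}\Big(\sum_g\int X_{tg}f_g\,\Big|\,\mathcal F_{t-1}\Big)\ge c_0\sum_g\|f_g\|_{-\alpha}^2 .$$

**Assumption 2.** The array $(X_{tg})_{0\le t<n,\,g\le S}$ is centered, jointly Gaussian and independent of the errors, with a law that does not depend on $\beta$. For all $f_{tg}\in L^2$,

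$$c_0\sum_{t,g}\|f_{tg}\|_{-\alpha}^2\le\operatorname{Var}\Big(\sum_{t,g}\int X_{tg}f_{tg}\Big)\le c_0^{-1}\sum_{t,g}\|f_{tg}\|_{-\alpha}^2 .$$

Stationary Ornstein–Uhlenbeck curves and the Brownian curves of Section 2 have $\alpha=1$. Assumption 1 concerns only the innovations, so it permits feedback, trends, common factors and unit roots. Assumption 2 describes exogenous predictors, which may be dependent across time and regions.

Constants $c,C>0$ may change from line to line. They may depend on $\mathbb V,\ell,\alpha,c_0$, but not on $n,S,k,\sigma$.

We begin with the noiseless problem.

**Theorem 1.** *Identification from one transition. Under Assumption 1, each of the following holds almost surely.*

*(i) Every $h\in\mathbb V^S$ with $K_hX_0=0$ belongs to $\mathbb V_{d+1}^S$.*

*(ii) Suppose that the axis-parallel interior edges form $p-1$ vertical and $p-1$ horizontal segments, each crossing the whole square. Put $D_j=j+1+(p-1)(j-r)_+$. Then*

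$$\dim\ker\Psi=\sum_{j=0}^d(D_j-D_{j-1})\,(SD_{d-j}-n)_+ .$$

*In particular, $\Psi$ is injective if and only if $n\ge SD_d$.*

*(iii) Let the mesh be fully slanted and fix $\beta\in\Theta_S^{\rm loc}$. Then $\beta$ is the only $\beta'\in\Theta_S^{\rm loc}$ with $K_{\beta'}X_0=K_\beta X_0$.*

No global sparsity is assumed here. A slanted break makes $K_b$ act like repeated integration, an operator of infinite rank. One response curve therefore supplies infinitely many equations for the breaks. The next result gives the cost of solving them in noise.

**Theorem 2.** *Minimax rates. Let Assumption 2 hold and let $\ell$ have order $m$. The following hold for all $n\ge1$, $1\le k\le S$ and $\sigma>0$.*

*(i) If $m\le d$, then*

$$c\,\sigma^2\psi_m(N/n)\le\mathfrak R(\Theta_k,\ell)\le C\sigma^2\psi_m(N/n).$$

*The upper bound is attained by Steps 1–3 with $J=\lceil C_1N/n\rceil$.*

*(ii) If $m=d+1$, then $\mathfrak R(\Theta_k,\ell)\ge c\,\sigma^2\{\exp(cN/n)-1\}$.*

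*(iii) Let $m\le d$ and $\beta\in\Theta_k$, and add arbitrary random curves $R_t\in\mathcal H$ to the responses. For any fixed $J\ge C_1N/n$, with probability at least $1-\mathrm e^{-5N}$, Steps 1–3 give*

$$\ell(\widehat\beta-\beta)^2\le\frac{CJ^{2\kappa_m-1}}{n}\Big(\sigma^2N+\sum_{t=1}^n\|Q_JR_t\|_{\mathcal H}^2\Big).$$

The slanted breaks are thus exactly the features that can be estimated over $\Theta_k$ at polynomial cost. Part (ii) is Verzelen's phenomenon. Its proof uses only finite rank, so it also applies to every fixed tensor-product basis.

Part (iii) shows that the surfaces need only be splines up to a smooth remainder. Such a remainder can be placed in $R_t$, together with an intercept or a smooth unobserved confounder. If the $R_t$ are bounded in $H^{\kappa_m+a}$, Taylor's formula gives $\|Q_JR_t\|_{\mathcal H}=O(J^{-\kappa_m})$, so they contribute $O(1/J)$. The breaks are then estimated consistently from one transition as $\sigma\to0$, if $J\to\infty$ slowly enough.

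We next turn from the breaks to whole surfaces.

**Theorem 3.** *The value of local sparsity. Let the mesh be fully slanted, and let Assumption 2 hold with $X_0,\dots,X_{n-1}$ independent and $n\ge2$. Put $\psi=\psi_{m_\Delta}(N/n)$. Then*

$$c\,\sigma^2\big\{\psi+\exp(ck/n)-1\big\}\le\mathfrak R(\Theta_k^{\rm loc},\|\cdot\|)\le C\sigma^2\psi\,\exp(Ck/n).$$

For $n\ge k$, the minimax ISE over $\Theta_k^{\rm loc}$ therefore has exact order $\sigma^2\psi$. Over $\Theta_k$ it is exponential in $N/n$, by Theorem 2(ii). WGS introduced local sparsity for interpretability, but when $k\le n\ll N$ it also changes the order of the risk.

The last result allows the response to feed back into the predictors.

**Theorem 4.** *Least squares without stationarity. Let $\ell$ have order $m\le d$.*

*(i) Let Assumption 1 hold, with $\beta\in\Theta_k$, $\|\beta\|\le B$ and $\sum_{t<n}\mathbb E\|X_t\|^2\le V$. Let $\Lambda\ge\max(3,S,B\sqrt V/\sigma)$. With probability at least $1-3/\Lambda$, the following holds for all $x\ge0$. Every $\beta'\in\Theta_k$ with $\|\beta'\|\le B$ and $\mathcal L(\beta')\le\mathcal L(\beta)+\sigma^2x$ satisfies*

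$$\ell(\beta'-\beta)^2\le C\sigma^2\,\psi_m\Big(\frac{k\log\Lambda+x}{n}\Big).$$

*(ii) Let $a=\alpha=1$, $S\ge2$, $k\le\sqrt S$ and $n\le S$. Consider all autoregressions*

$$X_{ts}=\sum_gK_{\beta_{sg}}X_{t-1,g}+\epsilon_{ts},\qquad X_{0s}=\epsilon_{0s},$$

*with independent Brownian errors, whose first row satisfies the conditions of (i) with $B=V=S^{C_3}$. If the constant $C_3$ is large enough, the minimax risk for the first row has exact order $\psi_m(k\log S/n)$.*

With $x=0$, part (i) covers best-subset least squares. With $k=S$ and $\sigma^2x$ equal to the penalty at $\beta$, it covers a global minimizer of the penalized criterion of WGS over the ball of radius $B$.

If region $g$ has error scale $\tau_g$, rescaling turns the loss in (ii) into $\sum_g(\tau_g/\tau_1)^2\ell(\widehat\beta_{1g}-\beta_{1g})^2$. A very short autoregression is therefore informative when the effects are large, or when the target is much less noisy than its predictors.

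## 4. Worked examples

### 4.1. Selecting a region from two time points

Take $n=k=1$, $a=0$ and $\sigma^2=1/M$ with $M\ge2$. Suppose that the active surface satisfies $\ell(\beta_g)\ge1$, where $\ell$ has order $m\le d$. By Theorem 2(iii), $\ell(\widehat\beta-\beta)<1/2$ with probability at least $1-(\mathrm eS)^{-5}$ whenever

$$\log(\mathrm eS)\le c\,M^{1/(2\kappa_m)}.$$

The largest $\ell(\widehat\beta_g)$ then identifies the active region.

Lemma 3 in the Appendix, applied to the coordinate vectors, shows that no method succeeds uniformly once $\log S\ge CM^{1/(2\kappa_m)}$. For a fixed surface of finite rank, it shows that selection already fails when $S\ge M^C$.

### 4.2. The exponent depends on the geometry

Take $C^1$ cubic splines on the four triangles that join an interior point $z$ to the corners of the square. If $z$ lies on the diagonal $v=u$, then $(v-u)_+^3\in\mathbb V_3\setminus\Pi_3$, so $m_\Delta=3$.

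If $z$ lies on neither diagonal, the four edges are given by pairwise nonproportional linear forms $\lambda_i$ centered at $z$. The breaks of a $C^2$ cubic are multiples of the $\lambda_i^3$ and, taken in order around $z$, sum to zero. These four cubes are linearly independent, so the spline is a polynomial. The four squares $\lambda_i^2$ are linearly dependent, which yields a nonpolynomial $C^1$ spline. Hence $m_\Delta=2$.

For $\alpha=1$, $a=0$ and $N\ge n$, the risk under $\ell_0$ has order $\sigma^2(N/n)^{10}$ in the first case and $\sigma^2(N/n)^8$ in the second. An arbitrarily small move of one vertex changes the minimax exponent.

## 5. Implications for Japanese subnational mortality rates

The panel of WGS has $S=47$ and at most $n=49$ transitions. Surfaces of the form $c_g+c_g'u$ have zero roughness penalty and produce constant responses. They form a space of dimension $2S$, on which the data impose $n$ linear conditions. The ridge matrix in Assumption 2 of WGS is therefore singular whenever $n<2S$, as it is here. The results above do not need its invertibility.

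For illustration, take $d=3$, $r=1$ and a $10\times10$ grid of squares cut by diagonals, and suppose that Assumption 1 holds. Theorem 1(ii) gives the following counts.

| Mesh of 200 triangles | Transitions needed for full rank | Nullity at $n=49$ |
|---|---|---|
| Regular ($p=10$) | 1034 | 1950 |
| Vertices moved so that the mesh is fully slanted ($p=1$) | 188 | 276 |

On either mesh, one noiseless transition identifies all the slanted breaks. These counts concern rank and not numerical accuracy. Presmoothing the curves onto a finite basis violates Assumption 1 and removes the fine structure on which the results depend.

## 6. Conclusion

Slanted edges give triangulated surfaces a statistical property that tensor-product surfaces lack. Their breaks are identified from two time points for any number of regions, and the cost of a short series is polynomial, with an exponent that can be read from the mesh. Local sparsity carries this gain over to whole surfaces.

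Several limitations remain. The mesh is fixed, and the predictors are fully observed with Gaussian innovations. The exponents are large, so very short series require precise curves, and we have not studied finite-sample performance numerically. The bounds of Theorem 3 do not match when $n\ll k$, and the estimators in Theorems 3 and 4 involve combinatorial searches. A natural next question is how the constants behave when the mesh is refined.

## Appendix

By rescaling $\beta$ and $Y$, we take $\sigma=1$. Let $T_h$ denote $K_h$ regarded as an operator from $(H^\alpha)^S$ to $\mathcal H$, with singular values $s_1(T_h)\ge s_2(T_h)\ge\cdots$. If $\langle K_hx,z\rangle_{\mathcal H}=\sum_g\int x_gf_g$ for all $x$, then

$$\|T_h^*z\|^2=\sum_g\|T_{h_g}^*z\|^2=\sum_g\|f_g\|_{-\alpha}^2 .$$

The assumptions therefore compare the covariance of $K_hX_t$ with $T_hT_h^*$.

The decay of the singular values of a single Volterra operator is classical. We need bounds that are uniform over $h$ and $S$.

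**Lemma 1.** *For all $h\in\mathbb V^S$ and $J\ge1$:*

- *(a) $s_J(T_h)\ge c\,w_J(h)$;*
- *(b) $\|Q_JT_h\|\le Cw_J(h)$;*
- *(c) $cJw_J(h)^2\le\|Q_JT_h\|_{\rm HS}^2\le CJw_J(h)^2$;*
- *(d) $c\|h\|\le s_1(T_h)\le\|T_h\|_{\rm HS}\le C\|h\|$.*

*Proof.* Let $I\subset\mathcal I$ be an open interval containing no ordinate of a vertex. Let $E_I$ be the set of slanted edges crossing the strip $\mathcal I\times I$, and put $U_e=\theta_e^{-1}(I)$. Move up a vertical segment of the strip, adding the breaks as they are met. For all but finitely many $u$, and all $v\in I$, this gives

$$b(u,v)=p_u(v)+\sum_{e\in E_I}\mathbf 1_{U_e}(u)\sum_{m=1}^dq_{e,m}(u;b)\frac{(v-\theta_e(u))_+^m}{m!},\tag{3}$$

where $p_u$ is a polynomial of degree at most $d$.

*Part (b).* Integrate (3) against $\phi\in H^\alpha$. On $I$, the function $K_b\phi$ is a polynomial of degree at most $d$ plus terms $F_{e,m}$ with

$$F_{e,m}^{(m+1)}=|\theta_e'|^{-1}(q_{e,m}\phi)\circ\theta_e^{-1}.$$

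The derivative of order $\kappa_m$ of $F_{e,m}^{(a)}$ thus has $L^2(I)$ norm at most $C|b|_m\|\phi\|_{H^\alpha}$. Approximate $F_{e,m}^{(a)}$ on each cell by its Taylor polynomial of degree $\kappa_m-1\le d+\alpha$. The $L^2(I)$ error is at most $CJ^{-\kappa_m}|b|_m\|\phi\|_{H^\alpha}$. Summing over $e$, $m$ and the finitely many maximal strips proves (b) for one surface. The Cauchy–Schwarz inequality over $g$ gives the general case.

*Part (a).* For each slanted $e$, fix an interval $I=I_e$ as above with $e\in E_I$, so short that $U_e$ is disjoint from $U_{e'}$ for every other $e'\in E_I$. This is possible because distinct edges meet a horizontal line containing no vertex at distinct points. The polynomials

$$P_e(u)=\sum_{g,m}J^{-2\kappa_m}q_{e,m}(u;h_g)^2$$

are nonnegative, have degree at most $2d$, and satisfy $\sum_e\int_0^1P_e=w_J(h)^2$. By equivalence of norms on such polynomials, some $e$ has $\sup_{U_e}P_e\ge cw_J(h)^2$, and $|P_e'|\le C\sup_{U_e}P_e$ on $U_e$. Hence

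$$P_e\ge c\,w_J(h)^2\quad\text{on }\theta_e^{-1}(I'),$$

for a closed interval $I'\subset I_e$ whose length $c_1$ does not depend on $h$, $J$ or $S$. Divide $I'$ into $J$ intervals $[v_j,v_j+\delta]$, where $\delta=c_1/J$.

Fix $\eta\in C_c^\infty(0,1)$ that equals $x^i$ on some subinterval, for each $i=0,\dots,d$. An identity $\sum_{i\le d}p_i\eta^{(i)}=0$ with polynomial coefficients then forces $p_0,p_1,\dots,p_d$ to vanish in turn. Put

$$z_j(v)=\delta^{a-1/2}\eta^{(d+1-2a)}\big((v-v_j)/\delta\big).$$

The $z_j$ are orthogonal in $\mathcal H$, with a common norm that does not depend on $\delta$, and

$$\langle f,z_j\rangle_{\mathcal H}=(-1)^a\delta^{-a-1/2}\int f(v)\,\eta^{(d+1)}\big((v-v_j)/\delta\big)\,dv .$$

This functional annihilates $p_u$. For $\phi$ supported in $U_e$, (3) and integration by parts give $\langle K_b\phi,z_j\rangle_{\mathcal H}=\int\phi f_j$, where

$$f_j(u)=(-1)^a\delta^{-a-1/2}\sum_{m=1}^d(-\delta)^{m+1}q_{e,m}(u;b)\,\eta^{(d-m)}\Big(\frac{\theta_e(u)-v_j}{\delta}\Big).$$

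The $f_j$ have disjoint supports in $U_e$. In the variable $x=(\theta_e(u)-v_j)/\delta$, each lies in the span of the linearly independent functions $x^i\eta^{(i')}$, $0\le i,i'\le d$. With $u_j=\theta_e^{-1}(v_j)$, equivalence of norms on this fixed space yields

$$\|f_j\|_{H^\alpha}\le C\delta^{-\alpha}\|f_j\|,\qquad\|f_j\|^2\ge c\sum_m\delta^{2(m+1-a)}q_{e,m}(u_j;b)^2 .$$

For $z=\sum_jt_jz_j$, test $T_b^*z$ against $\phi=\sum_jt_jf_j$. This gives

$$\|T_b^*z\|^2\ge c\,\delta^{2\alpha}\|\phi\|^2\ge c\sum_jt_j^2\sum_mJ^{-2\kappa_m}q_{e,m}(u_j;b)^2 .$$

Summing over $b=h_g$, we obtain $\|T_h^*z\|^2\ge c\sum_jt_j^2P_e(u_j)\ge cw_J(h)^2\|z\|_{\mathcal H}^2$ on a space of dimension $J$. This proves (a).

*Part (c).* The rank of $\mathrm{Id}-Q_J$ is at most $C_0J$ for a fixed integer $C_0$. Hence

$$s_J(Q_JT_h)\ge s_{(C_0+1)J}(T_h)\ge c\,w_J(h),$$

which gives the lower bound. Also, by (b),

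$$s_{C_0j+1}(T_h)\le\|Q_jT_h\|\le Cw_j(h)\qquad(j\ge1).\tag{4}$$

Since $\kappa_m\ge2$, we have $w_j(h)\le(J/j)^2w_J(h)$ for $j\ge J$. Bound the first $C_0J$ singular values of $Q_JT_h$ by (b) and the remaining ones by (4). Their squares sum to at most $CJw_J(h)^2$.

*Part (d).* By (4), each $T_b$ is Hilbert–Schmidt. Since $\mathbb V$ is finite-dimensional, $\|T_h\|_{\rm HS}^2=\sum_g\|T_{h_g}\|_{\rm HS}^2\le C\|h\|^2$. As $b\mapsto T_b$ is injective, there are finitely many unit vectors $z_i\in\mathcal H$ with $\sum_i\|T_b^*z_i\|^2\ge c\|b\|^2$ on $\mathbb V$. Summing over $b=h_g$ gives the lower bound. ∎

The next lemma is a standard exponential-moment bound of the kind used by Zhang (2006). Put

$$F(h)=\mathcal L(\beta+h)-\mathcal L(\beta)=\|\Psi h\|^2-2\langle\Psi h,\epsilon\rangle .$$

**Lemma 2.** *Under Assumption 1, for fixed $h\in\mathbb V^S$ and $J\ge1$,*

$$\mathbb E\big[\exp(-\lambda\|K_hX_t\|_{\mathcal H}^2)\mid\mathcal F_{t-1}\big]\le\{1+c\lambda s_J(T_h)^2\}^{-J/2}\qquad(\lambda>0),\tag{5}$$

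$$\mathbb E\exp\{-\lambda F(h)\}\le\{1+c\lambda s_J(T_h)^2\}^{-nJ/4}\qquad(0<\lambda\le1/8).\tag{6}$$

*Proof.* Conditionally, $K_hX_t$ is Gaussian with covariance at least $c_0T_hT_h^*$. Its first $J$ principal coordinates are independent, with variances at least $c_0s_J(T_h)^2$. Any normal variable $Z$, whatever its mean, satisfies $\mathbb E\exp(-\lambda Z^2)\le(1+2\lambda\operatorname{Var}Z)^{-1/2}$. This gives (5).

For $\lambda\le1/8$,

$$-\lambda F(h)\le\tfrac12\big\{4\lambda\langle\Psi h,\epsilon\rangle-8\lambda^2\|\Psi h\|^2\big\}-\tfrac12\lambda\|\Psi h\|^2 .$$

The exponential of the term in braces has mean one, by successive conditioning. The Cauchy–Schwarz inequality and $n$ applications of (5) give (6). ∎

**Lemma 3.** *Let Assumption 2 hold. Fix $b\in\mathbb V_m$, $\beta^*\in\mathbb V^S$ and a finite subset $\Omega$ of the unit ball of $\mathbb R^S$ with $|\Omega|\ge2$. Put $z=n^{-1}\log|\Omega|$. Suppose that*

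$$\rho^2\le c\,\psi_m(z)\quad\text{if }m\le d,\qquad\rho^2\le c\,(\mathrm e^{cz}-1)\quad\text{if }m=d+1,$$

*where $c$ is small and may depend on $b$. Under $\beta_g=\beta_g^*+\rho\,\omega_gb$, no rule identifies every $\omega\in\Omega$ with probability at least $4/5$.*

*Proof.* We use the Gaussian channel bound, as Jin and Rao (2013) do in finite dimensions. Subtracting $K_{\beta^*}X_{t-1}$ from $Y_t$, we may assume $\beta^*=0$. Use coordinates in an eigenbasis of $c_0^{-1}\rho^2T_bT_b^*$, with eigenvalues $\nu_j$. The coordinates $\mu_{tj}$ of $K_\beta X_{t-1}$ satisfy $\mathbb E\mu_{tj}^2\le\nu_j$.

Let $\mathbb Q$ give the predictors their true law and, independently, give the responses independent $N(0,1+\nu_j)$ coordinates. Then

$${\rm KL}(\mathbb P_\omega\|\mathbb Q)=\frac12\sum_{t,j}\Big\{\log(1+\nu_j)+\frac{1+\mathbb E\mu_{tj}^2}{1+\nu_j}-1\Big\}\le\frac n2\sum_j\log(1+\nu_j).$$

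If $m\le d$, (4) gives $s_j(T_b)\le Cj^{-\kappa_m}$. Using $\log(1+x)\le x$, or comparing the sum with an integral, bounds the divergence by $Cn\min(\rho^2,\rho^{1/\kappa_m})$. If $m=d+1$, (4) shows that $T_b$ has rank at most $C_0$, and the bound is $Cn\log(1+C\rho^2)$. In both cases the divergence is at most $\frac1{20}\log|\Omega|$ when $c$ is small.

Let $\omega$ be uniform on $\Omega$. If the data are drawn from $\mathbb Q$, any rule is correct with probability $1/|\Omega|$. Suppose that a rule is correct with probability at least $4/5$ when they are drawn from $\mathbb P_\omega$. By the data-processing inequality, the average divergence is then at least $0.8\log|\Omega|-0.51$. This exceeds $\frac1{20}\log|\Omega|$, a contradiction. ∎

***Proof of Theorem 1.***

(i) Let $J=S\dim\mathbb V+1$, let $R$ be a positive integer, and put

$$\mathcal K=\{h:\|h\|\le1,\ w_J(h)\ge1/R\}.$$

For $\delta<1$, $\mathcal K$ contains a $\delta$-net of size at most $(3/\delta)^{J-1}$. Suppose that $\|X_0\|\le R$ and $K_hX_0=0$ for some $h\in\mathcal K$. Then some net point $h'$ satisfies $\|K_{h'}X_0\|_{\mathcal H}\le CR\delta$. By Lemma 1(a) and (5) with $\lambda=(CR\delta)^{-2}$, each such event has probability $O(\delta^J)$, uniformly in $h'$. Their union has probability $O(\delta)$. Let $\delta\to0$ and then take the union over $R$. Almost surely, $K_hX_0=0$ implies $w_J(h)=0$, that is, $h\in\mathbb V_{d+1}^S$.

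(ii) The space $\mathbb V_{d+1}$ consists of the $C^r$ functions that are polynomials of total degree at most $d$ on each of the $p^2$ rectangles. Let $u_i$ and $v_{i'}$ be the cut points, with $u_0=v_0=0$. Without the smoothness conditions, a basis is

$$(u-u_i)_+^{l}(v-v_{i'})_+^{j},\qquad 0\le i,i'<p,\quad l+j\le d .$$

The $C^r$ conditions delete exactly the terms with $i\ge1$, $l\le r$ and those with $i'\ge1$, $j\le r$. There remain $D_j-D_{j-1}$ factors in $v$ of degree $j$. Each multiplies a space of functions of $u$ of dimension $D_{d-j}$.

The factors in $v$ are linearly independent. By (i), $\Psi h=0$ therefore splits into one linear system for each factor, with $n$ equations and $SD_{d-j}$ unknowns. By Assumption 1, each row of its matrix is a nondegenerate Gaussian vector given the past. The matrix thus has full rank almost surely. Adding the nullities gives the formula.

(iii) By (i), each $\beta_g-\beta_g'$ is a global polynomial. Since $\beta_g'$ vanishes on a triangle, this polynomial is one of the $L$ pieces of $\beta_g$. So $h=\beta-\beta'$ lies in a deterministic set of at most $L^S$ elements. For each nonzero element, Lemma 1(d) and (5) with $\lambda\to\infty$ give $K_hX_0\ne0$ almost surely. ∎

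***Proof of Theorem 2.*** We first prove (iii).

*Conditioning of the filtered design.* Fix $h\in\mathbb W^S$, and let $\Sigma$ be the covariance of the centered Gaussian vector $Q_J\Psi h$. By Assumption 2 and Lemma 1(b,c), there are constants $C_2$ and $\gamma\in(0,1)$ such that

$$2\gamma C_2\,nJw_J(h)^2\le\operatorname{tr}\Sigma\le\tfrac12C_2\,nJw_J(h)^2,\qquad\|\Sigma\|\le Cw_J(h)^2 .$$

By Laurent and Massart (2000, Lemma 1), the squared norm of such a vector differs from $\operatorname{tr}\Sigma$ by more than $2(x\|\Sigma\|\operatorname{tr}\Sigma)^{1/2}+2x\|\Sigma\|$ with probability at most $2\mathrm e^{-x}$. The relative deviation thus exceeds $1/4$ with probability at most $2\exp(-cnJ)$.

For each set of $\min(3k',S)$ regions, take a $1/4$-net of the unit sphere of the Euclidean norm $(\mathbb E\|Q_J\Psi h\|^2)^{1/2}$. These nets have at most $\exp(CN)$ points in total. The supremum of the absolute value of a quadratic form on a sphere is at most twice its maximum on such a net. Choose $C_1$ large. Since $nJ\ge C_1N$, with probability at least $1-\frac12\mathrm e^{-5N}$,

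$$\gamma\,w_J(h)^2\le\|\Phi h\|^2\le w_J(h)^2\tag{7}$$

for all $h\in\mathbb W^S$ with at most $3k'$ nonzero surfaces.

*The noise.* Let $\beta^\circ$ be the component of $\beta$ in $\mathbb W^S$. By Lemma 1(b), $y=\Phi\beta^\circ+\xi$, where $\xi=(C_2nJ)^{-1/2}Q_J(\epsilon+R)$. Put

$$\zeta=\max_{|U|\le3k'}w_J\big((\Phi^*\xi)_U\big),$$

where the subscript denotes restriction to a set $U$ of regions. Given predictors that satisfy (7), $\langle\Phi h,\epsilon\rangle$ is centered normal with variance at most one for every sparse $h$ with $w_J(h)=1$. Take a union bound over $1/2$-nets of total size $\exp(CN)$, and use the Cauchy–Schwarz inequality for $R$. With probability at least $1-\frac12\mathrm e^{-5N}$,

$$\zeta^2\le\frac{C}{nJ}\Big(N+\sum_t\|Q_JR_t\|_{\mathcal H}^2\Big).\tag{8}$$

*The iteration.* Let $z=\beta^{(i)}+\Phi^*(y-\Phi\beta^{(i)})$. Let $G$ be the set of regions retained from $z$, let $G_0$ be the support of $\beta^\circ$, and put $U=G\cup G_0\cup\operatorname{supp}\beta^{(i)}$. By (7),

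$$w_J\big((z-\beta^\circ)_U\big)\le(1-\gamma)\,w_J(\beta^{(i)}-\beta^\circ)+\zeta .$$

Moreover, $\beta^{(i+1)}-\beta^\circ=(z-\beta^\circ)_{G\cup G_0}-z_{G_0\setminus G}$. The last term is zero if $k'\ge S$. Otherwise it has at most $k$ nonzero surfaces. Each is no larger than any of the at least $k'-k$ surfaces of $z$ indexed by $G\setminus G_0$, where $\beta^\circ$ vanishes. Its norm is therefore at most $(\gamma/2)\,w_J((z-\beta^\circ)_U)$, and

$$w_J(\beta^{(i+1)}-\beta^\circ)\le(1-\gamma/2)\,w_J(\beta^{(i)}-\beta^\circ)+2\zeta .$$

Also, (7) gives $\gamma w_J(\beta^\circ)\le w_J(\Phi^*y)+\zeta$. At the stopping time we thus have

$$w_J(\widehat\beta-\beta^\circ)\le C\{\zeta+(nJ)^{-1/2}\}.$$

Since $w_J(\beta-\beta^\circ)=0$, (2) and (8) prove (iii). Taking $R_t=0$ and $J=\lceil C_1N/n\rceil$ gives the upper bound in (i).

*Lower bounds.* If $k\le S/4$, there are at least $\exp\{0.233\,k\log(S/k)\}$ binary vectors with $k$ ones and pairwise Hamming distances above $k/2$ (Massart, 2007, Lemma 4.10). Divide them by $\sqrt k$. If $k>S/4$, a volume comparison gives a $1/2$-separated subset of the unit ball of $\mathbb R^k$ with at least $2^k$ points. In either case we obtain a $1/2$-separated set $\Omega$ of $k$-sparse vectors in the unit ball, with $\log|\Omega|\ge cN$.

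Choose $b\in\mathbb V_m$ with $\ell(b)=1$, and take $\beta^*=0$. An estimator with $\ell(\widehat\beta-\beta)<\rho/4$ identifies $\omega$. Lemma 3 now gives the lower bounds in (i) and (ii). ∎

***Proof of Theorem 3.*** Let $\pi_lb$ be $b$ minus the global polynomial that agrees with $b$ on $A_l$. This linear map has kernel $\Pi_d$, so $\|\pi_lb\|\le C\ell_0(b)$.

*Lower bounds.* Take $b\in\mathbb V_{m_\Delta}\setminus\Pi_d$ and replace it by $\pi_1b$. The hypotheses in the preceding proof then lie in $\Theta_k^{\rm loc}$, which gives the bound $c\psi$.

Next let $P\ne0$ be a polynomial piece of $b$. Both $b$ and $b-P$ vanish on a triangle. Consider

$$\beta_g=\rho k^{-1/2}(b-\omega_gP)\quad(g\le k),\qquad\beta_g=0\quad(g>k).$$

By the Varshamov–Gilbert bound, there are at least $\max(2,\mathrm e^{ck})$ vectors $\omega\in\{0,1\}^k$ at pairwise Hamming distances at least $k/8$. The corresponding parameters are $c\rho$ apart in $L^2$. Lemma 3, applied to $-P\in\mathbb V_{d+1}$, gives the bound $c\{\exp(ck/n)-1\}$.

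*Upper bound.* Run Steps 1–3 on the first $\lceil n/2\rceil$ transitions. The output $\widetilde\beta$ has at most $k'$ nonzero surfaces, and $\ell_0(\widetilde\beta-\beta)^2\le C\psi$ with probability at least $1-\mathrm e^{-5}$. Form the candidates $(\pi_{l(g)}\widetilde\beta_g)_g$ for all choices of $l(g)$. There are at most $L^{k'}$ of them.

If each $l(g)$ indexes a null triangle of $\beta_g$, the error of the candidate is $h^0=(\pi_{l(g)}(\widetilde\beta_g-\beta_g))_g$, so that $\|h^0\|^2\le C\psi$. Let $\widehat\beta$ be the candidate that minimizes $\mathcal L$ on the remaining $n'\ge n/3$ transitions. Condition on the first sample, and define $\Psi$ and $F$ from the second, which satisfies Assumption 1 for its natural filtration.

By Lemma 1(d),

$$\mathbb E\langle\Psi h^0,\epsilon\rangle^2=\mathbb E\|\Psi h^0\|^2\le Cn\psi .$$

Since $n\psi\ge1$, we have $F(h^0)\le Cn\psi$ with probability at least $0.95$. Put $\lambda=1/\{8(1+\psi)\}$. By (6) with $J=1$, Lemma 1(d) and a union bound, with probability at least $0.95$ the error $h$ of every candidate satisfies

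$$\frac{n'}4\log(1+c\lambda\|h\|^2)\le\lambda F(h)+Ck .$$

Now $F(\widehat\beta-\beta)\le F(h^0)$. Using $\mathrm e^x-1\le x\mathrm e^x$, $\lambda\psi\le1$ and $k/n\le\psi$, we obtain

$$\|\widehat\beta-\beta\|^2\le C\Big\{\psi+(1+\psi)\frac kn\Big\}\exp(Ck/n)\le C\psi\exp(C'k/n).$$

The three failure probabilities sum to less than $1/5$. ∎

***Proof of Theorem 4.***

(i) Put $\delta=\Lambda^{-2}V^{-1/2}$. Since $B/\delta\le\Lambda^3$, the set of $h$ with $\|h\|\le2B$ and at most $2k$ nonzero surfaces contains a $\delta$-net of size at most $\Lambda^{Ck}$.

For a net point $h'$, put

$$D(h')=n\min\{\ell(h')^2,\ell(h')^{1/\kappa_m}\},\qquad J=\max\{1,\lceil\ell(h')^{1/\kappa_m}\rceil\}.$$

By (2) and Lemma 1(a), $s_J(T_{h'})\ge c\min\{\ell(h'),1\}$. Then (6) gives $\mathbb E\exp\{-F(h')/8\}\le\exp\{-cD(h')\}$. With probability at least $1-1/\Lambda$, every net point therefore satisfies

$$D(h')\le C\{F(h')+Ck\log\Lambda\}.\tag{9}$$

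We have $\mathbb E\|\Psi\|^2\le CV$. For an orthonormal basis $(h^i)$ of $\mathbb V^S$ whose elements each involve one region,

$$\mathbb E\|\Psi^*\epsilon\|^2=\sum_i\mathbb E\|\Psi h^i\|^2\le CV .$$

With probability at least $1-2/\Lambda$, both $\|\Psi\|^2$ and $\|\Psi^*\epsilon\|^2$ are at most $C\Lambda V$. Let $h=\beta'-\beta$, and let $h'$ be a nearest net point. Then

$$|F(h)-F(h')|\le4B\delta\|\Psi\|^2+2\delta\|\Psi^*\epsilon\|\le C .$$

As $F(h)\le x$, (9) gives $D(h')\le C(k\log\Lambda+x)$. This is the claimed bound for $\ell(h')^2$. Finally, Assumption 1 implies $V\ge cn$, so $\ell(h-h')^2\le C\delta^2\le C/n$, which is absorbed in the bound.

(ii) The errors are the innovations, so Assumption 1 holds. Part (i) with $x=0$ and $\Lambda=S^{2C_3}$ gives the upper bound.

For the lower bound, set $\beta_{11}$ and all rows but the first to zero. The other $S-1$ series then satisfy Assumption 2, and the curves that do not enter (1) carry no information about the first row. The hypotheses in the proof of Theorem 2 satisfy

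$$\|\beta\|^2\le CS^{2\kappa_m},\qquad\sum_{t<n}\mathbb E\|X_t\|^2\le Cn(S+\|\beta\|^2).$$

They therefore belong to the class when $C_3$ is large. Since $k\le\sqrt S$, the quantity $k\log\{\mathrm e(S-1)/k\}$ has order $k\log S$, which completes the proof. ∎
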